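\documentclass[12pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,natbib,algorithm,algorithmic}
\newtheorem{thm}{Theorem}[section]
\newtheorem{prop}[thm]{Proposition}
\newtheorem{lemma}[thm]{Lemma}
\newtheorem{definition}[thm]{Definition}
\newtheorem{assump}{Assumption}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cQ}{\mathcal{Q}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\Gap}{\operatorname{Gap}}
\newcommand{\hpi}{\widehat{\pi}}

\begin{document}
\title{\bf A Dichotomy for Batch Policy Learning\\ under Realizability}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Batch reinforcement learning seeks a policy that competes with every policy covered by a fixed dataset. If the value class is realizable but not Bellman closed, no guarantee holds uniformly over environments. We determine what can be guaranteed in each fixed environment. For value classes of finite dimension there are two possibilities. Call a class \textit{Noetherian} if every solvable system of linear equations on it reduces to a finite subsystem. For a Noetherian class, the leader-follower learner with a kernel Bellman loss has regret $O(n^{-1/2})$ against every covered policy in every realizable environment. After a kernel selection step, its asymptotic bound depends on the environment only through the coverage coefficient, as under Bellman closedness. For any other class there is a linear feature mapping under which every algorithm has arbitrarily slow regret, even with a known behavior policy and a density ratio at most $3$. Networks of any fixed architecture with analytic activations, such as tanh or GELU, are Noetherian. A single ReLU unit is not: it admits no rate from transitions, and no polynomial rate from complete trajectories.
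\end{abstract}

\section{Introduction}

In batch reinforcement learning (RL), a policy must be learned from logged transitions, with no further access to the environment \citep{levine2020offline}. The log rarely covers all policies, so the natural goal is a \textit{best-effort} guarantee: do as well as any policy that it does cover. Pessimistic algorithms achieve this if the value class is closed under Bellman updates \citep{xie2021bellman}, or if a second class contains the density ratio of the comparator \citep{jiang2020minimax,zhu2023importance}. Both conditions ask for much more than realizability, which only says that the value class contains the true value functions.

\citet{zhou2023stackelberg} asked whether realizability is enough. They formulated a game in which a leader chooses a policy and a follower answers with a pessimistic value function of small kernel Bellman loss. For classes of finite pseudo-dimension they stated an instance-dependent best-effort bound of order $n^{-1/3}$. On the other hand, \citet{foster2022offline} proved that realizability and coverage give no bound that is uniform over environments, even for a class of two functions. Their hard environment grows with the sample size, so it says nothing about a practitioner who keeps collecting data from one population. This leaves the following question.

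\begin{quote}
\textit{For which value classes does realizability alone give a best-effort regret rate in every fixed environment, and what is that rate?}
\end{quote}

The answer depends on an algebraic property of the class, which pseudo-dimension and smoothness do not detect. We make three contributions.

First, we prove that root-$n$ regret is attainable for every Noetherian class of finite dimension. The Noetherian property concerns exact equations and makes no reference to an environment. We show that it nevertheless forces the kernel Bellman loss to be equivalent to the mean squared Bellman error in every environment. The equivalence constant depends on the environment, and we remove it from the asymptotic bound by selecting the kernel from the data. For these classes, the absence of Bellman closedness therefore costs only a burn-in period, relative to the standard density-ratio bounds.

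Second, we prove the converse. Without the Noetherian property, no algorithm has any rate at all. Thus a class that admits some rate, however slow, admits the rate $n^{-1/2}$.

Third, we apply the dichotomy to neural networks. Analytic networks with bounded weights and inputs are on the fast side, however degenerate their parametrization. One ReLU unit with one unknown weight is on the slow side. In particular, realizability, coverage and finite pseudo-dimension cannot by themselves imply the rate stated by \citet{zhou2023stackelberg}. With the Noetherian property added, their game has a faster rate than they stated.

Section \ref{sec:related} reviews related work and Section \ref{sec:prelim} fixes notation. Section \ref{sec:method} defines Noetherian classes and the learners. Section \ref{sec:main} states the results, and Section \ref{sec:con} discusses their limits. The proofs are in the Appendix.

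\section{Related Works}\label{sec:related}

Existing guarantees without Bellman closedness put another condition on the environment in its place. Examples are realizability of density ratios \citep{jiang2020minimax,zhan2022offline,zhu2023importance}, pushforward coverage \citep{xie2021batch}, and linear value functions for all policies together with trajectory data and global coverage \citep{tkachuk2024trajectory,zheng2026efficient}. Closest to our upper bounds are \citet{zanette2022orthogonalization} and \citet{zanette2023realizability}. They bound the error through coefficients that measure how well a test class detects Bellman residuals, and these coefficients can be infinite. Our $\kappa_\pi$ is a coefficient of this type for the kernel loss of \citet{feng2019kernel}. Our contribution is a condition on the value class alone that makes it finite, and a proof that the condition is necessary for every algorithm.

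The Bellman equation is a conditional moment restriction. For identified parametric models with a full-rank derivative, root-$n$ estimation from a continuum of moments is classical \citep{dominguez2004consistent}; see \citet{li2026kernel} for a kernel version. Neural networks generally violate both conditions, and we use neither. Analyticity is also central to singular learning theory \citep{watanabe2009algebraic}, which studies likelihood-based learning.

The lower bounds of \citet{foster2022offline}, \citet{jia2024offline} and \citet{liu2026complexity} are minimax bounds. We borrow their device of hiding a partition among states of equal value. Our basic block resembles that of \citet{liu2026complexity}, and the resampling that handles trajectories comes from \citet{jia2024offline}. Rates for a fixed distribution are the subject of universal learning \citep{bousquet2021theory}. There, infinite eluder sequences \citep{russo2013eluder} separate exponential from linear rates for empirical risk minimization \citep{hanneke2024universal}. Our diagonal argument is modeled on Gold's theorem about learning from positive examples \citep{gold1967language}, a theory in which Noetherian conditions also appear \citep{stephan2001learning}. We know of no earlier characterization of this kind for batch RL.

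\section{Preliminaries}\label{sec:prelim}

Consider a Markov decision process with standard Borel state and action spaces $\mathcal S,\mathcal A$, discount $\gamma\in(0,1)$, initial distribution $d_0$, transition kernel $P$ and reward $r\in[0,1]$. Write $z=(s,a)$, $q(s,\pi)=\E_{a\sim\pi(\cdot|s)}q(s,a)$ and $P^\pi q(z)=\E_{s'\sim P(\cdot|z)}q(s',\pi)$. A policy $\pi$ has return $J(\pi)$, action-value function $q^\pi$ and normalized discounted visitation $d_\pi$. Put
\[
\bar J(\pi)=(1-\gamma)J(\pi),\qquad \bar J(\pi,q)=(1-\gamma)\E_{s\sim d_0}q(s,\pi),\qquad \Gap(\pi,\hpi)=\bar J(\pi)-\bar J(\hpi).
\]
The Bellman residual is $g_{\pi,q}=r+\gamma P^\pi q-q$. The Bellman equation and telescoping give
\begin{equation}\label{eq:basic}
g_{\pi,q}=(\gamma P^\pi-I)(q-q^\pi),\qquad \bar J(\pi)-\bar J(\pi,q)=\E_{d_\pi}g_{\pi,q}.
\end{equation}

The learner knows the \textit{design} $(\mathcal S,\mathcal A,\gamma,d_0,\cQ,\Pi)$, where $\cQ$ is a value class and $\Pi$ a policy class. It does not know the \textit{instance} $(P,r,\mu)$. It observes $n$ independent transitions $(z_i,r_i,s_i')$ with $z_i\sim\mu$, and returns a policy $\hpi_n$. We write $\langle\cdot,\cdot\rangle_\mu$ and $\|\cdot\|_\mu$ for the inner product and norm of $L_2(\mu)$, and $\|\cdot\|_1$ for the total variation norm of a signed measure. A policy is \textit{covered} if $d_\pi\ll\mu$ and
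\[
C_\pi:=\|d_\pi/\mu\|_\mu<\infty .
\]
Note that $1\le C_\pi^2\le\|d_\pi/\mu\|_\infty$. The letter $c$ denotes absolute constants.

\begin{assump}[Realizability]\label{as:real}
$q^\pi\in\cQ$ for every $\pi\in\Pi$.
\end{assump}

\begin{assump}[Finite dimension]\label{as:dim}
There are $V,D\ge1$ such that $|q|\le V$ for all $q\in\cQ$, and the following holds for every $\epsilon\in(0,1]$ and every probability measure $\rho$ on the relevant space. The class $\cQ$ contains an $\epsilon V$-cover of itself in $L_2(\rho)$, and $\Pi$ contains an $\epsilon$-cover of itself in the metric $(\E_{s\sim\rho}\|\pi(\cdot|s)-\pi'(\cdot|s)\|_1^2)^{1/2}$, each of size at most $(e/\epsilon)^D$.
\end{assump}

We say that a class with such covers has \textit{finite dimension}. This includes bounded classes of finite pseudo-dimension \citep{haussler1995sphere} and classes that are uniformly Lipschitz in a bounded Euclidean parameter. As usual, suprema over the classes are taken to be separable, and approximate optimizers to be measurable.

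\section{Policy Learning with Noetherian Classes}\label{sec:method}

Let $\cF$ be a uniformly bounded class of measurable functions on a space $\cX$. For a finite signed measure $\nu$, write $\nu(f)=\int f\,d\nu$.

\begin{definition}[Noetherian Class]
A \emph{linear eluder sequence} consists of functions $f_\infty,f_1,f_2,\ldots\in\cF$ and finite signed measures $\nu_1,\nu_2,\ldots$ such that, for every $j$,
\begin{equation}\label{eq:eluder}
\nu_i(f_j-f_\infty)=0\quad\text{for } i<j,\qquad \nu_j(f_j-f_\infty)\neq0 .
\end{equation}
The class $\cF$ is \emph{Noetherian} if it has no such infinite sequence.
\end{definition}

Equivalently, any system of equations $\nu_\alpha(f)=y_\alpha$ that is solvable in $\cF$ has the same solutions in $\cF$ as one of its finite subsystems. No bound on the size of the subsystem is required.

A class is applied to a decision problem through a feature mapping. We allow any linear one. A \textit{read-out} of $\cF$ is a value class
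\[
\cQ=\{z\mapsto b(z)+\varphi_z(f):f\in\cF\},
\]
where $b$ is bounded and measurable and $z\mapsto\varphi_z$ is a signed kernel with $\|\varphi_z\|_1\le1$. The usual case is $b=0$ with $\varphi_z$ the point mass at an encoding of $z$. A read-out inherits the Noetherian property, since a measure $\nu$ on state-action pairs induces the measure $\int\varphi_z\,d\nu(z)$ on $\cX$. It inherits finite dimension by Jensen's inequality.

We now describe the learners. Fix a measurable kernel $K$ on $\mathcal S\times\mathcal A$ with $K(z,z)\le1$ and a separable reproducing kernel Hilbert space. We require $\iint K\,d\nu\,d\nu>0$ for every nonzero finite signed measure $\nu$. The Gaussian kernel qualifies on Euclidean space. In general one can take $K(z,z')=\sum_j2^{-j}1_{A_j}(z)1_{A_j}(z')$, where $(A_j)$ is a countable algebra generating the Borel sets. With $\Delta_i=r_i+\gamma q(s_i',\pi)-q(z_i)$, define
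\[
\|g\|_K^2=\iint g(z)K(z,z')g(z')\,d\mu(z)\,d\mu(z'),\qquad
\widehat N_K(\pi,q)^2=\frac1{n^2}\sum_{i,i'}\Delta_iK(z_i,z_{i'})\Delta_{i'} .
\]
The first learner solves the game of \citet{zhou2023stackelberg}:
\begin{equation}\label{eq:game}
\begin{aligned}
&\text{Leader:}&&\hpi_n\ \text{maximizes}\ \bar J(\pi,q_\pi)\ \text{over }\pi\in\Pi,\\
&\text{Follower:}&&q_\pi\ \text{minimizes}\ \bar J(\pi,q)+\lambda\widehat N_K(\pi,q)^2\ \text{over }q\in\cQ .
\end{aligned}
\end{equation}
Both problems are solved globally, to accuracy $1/\lambda$.

The second learner first improves the kernel. Let $w_0=0$, and let $w_1,w_2,\ldots$ enumerate the rational linear combinations of the $1_{A_j}$. This list is dense in $L_2(\mu)$ for every $\mu$. Put $K_j(z,z')=K(z,z')+w_j(z)w_j(z')$ and
\[
\widehat\Psi_j(\epsilon)=\sup_{\pi\in\Pi}\ \inf\{\bar J(\pi,q):q\in\cQ,\ \widehat N_{K_j}(\pi,q)\le\epsilon\}.
\]
This is the value of the game when the follower has budget $\epsilon$. For each slope $2^l$, Algorithm \ref{alg} looks for the first kernel under which the value falls no faster than that slope. The constant $c_0$ is from Lemma \ref{lem:conc}. If a step is undefined, the output is arbitrary.

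\begin{algorithm}[ht]
\caption{Leader-follower learning with kernel selection}\label{alg}
\begin{algorithmic}[1]
\STATE \textbf{Input} two independent samples of size $n$, and $\delta\in(0,1)$. Set $\eta=n^{-1/4}$.
\STATE On the first sample, for $l=1,\ldots,n$, let $j_l$ be the least $j\in\{1,\ldots,n\}$ such that $\|w_j\|_\infty\le n^{1/8}$, $\frac1n\sum_iw_j(z_i)^2\le2$, and
\begin{equation}\label{eq:test}
\widehat\Psi_j(2\eta)\le\widehat\Psi_j(\epsilon)+2^l(\epsilon+\eta)\quad\text{for all }\epsilon\ge\eta .
\end{equation}
Set $j_l=0$ if there is none.
\STATE Set $t_l=\log(2l^2/\delta)$ and $\epsilon_l=4c_0V\sqrt{(D+t_l)/n}$.
\STATE On the second sample, maximize $\inf\{\bar J(\pi,q):q\in\cQ,\ \widehat N_{K_{j_l}}(\pi,q)\le\epsilon_l\}$ over $(\pi,l)$ to accuracy $1/n$. \textbf{Return} the maximizing policy $\hpi_n$.
\end{algorithmic}
\end{algorithm}

\section{Main Results}\label{sec:main}

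\subsection{The Dichotomy}

Fix $\gamma\in(0,1)$. Say that $\cF$ \textit{admits the rate} $\rho_n>0$ if the following holds for every design in which $\cQ$ is a read-out of $\cF$ and $\Pi$ has finite dimension. There is a learner such that, on every realizable instance and for every covered $\pi\in\Pi$,
\[
\limsup_{n\to\infty}\ \E\Gap(\pi,\hpi_n)/\rho_n<\infty .
\]

\begin{thm}[Dichotomy]\label{thm:dich}
For a bounded class $\cF$ of finite dimension, the following are equivalent.
\begin{enumerate}
\item[(i)] $\cF$ is Noetherian.
\item[(ii)] $\cF$ admits the rate $n^{-1/2}$.
\item[(iii)] $\cF$ admits some rate $\rho_n\to0$.
\end{enumerate}
\end{thm}

Theorem \ref{thm:regret} below gives (i)$\Rightarrow$(ii), the implication (ii)$\Rightarrow$(iii) is trivial, and Theorem \ref{thm:slow} gives (iii)$\Rightarrow$(i).

\subsection{Regret Analysis}

Regret is controlled by $\|g_{\pi,q}\|_\mu$, which the double-sampling problem prevents us from estimating. The kernel norm can be estimated, but it comes from a compact operator and is in general far weaker. On the residuals of a Noetherian class the two norms are equivalent, even if those residuals span an infinite-dimensional space.

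\begin{thm}[Equivalence of Bellman Losses]\label{thm:norm}
Let $\cQ$ be Noetherian. For every instance and every $\pi$ with $q^\pi\in\cQ$, there is $\kappa_\pi\in[1,\infty)$ such that
\[
\|g_{\pi,q}\|_K\le\|g_{\pi,q}\|_\mu\le\kappa_\pi\|g_{\pi,q}\|_K\qquad\text{for all }q\in\cQ .
\]
\end{thm}

The transition kernel and the data distribution are arbitrary here. We do not need the data to identify $q^\pi$.

\begin{thm}[Best-Effort Regret]\label{thm:regret}
Under Assumptions \ref{as:real} and \ref{as:dim}, let $\hpi_n$ solve \eqref{eq:game} with $\lambda=V^{-1}\sqrt{n/D}$. Then $\E\Gap(\pi,\hpi_n)_+\to0$ for every covered $\pi\in\Pi$. If $\cQ$ is Noetherian, then for all $n$, all $\pi\in\Pi$ and all $w\in L_2(\mu)$,
\[
\E\Gap(\pi,\hpi_n)_+\le c\big(1+\kappa_\pi^2\|w\|_\mu^2\big)V\sqrt{\frac Dn}+6V\|d_\pi-w\mu\|_1 .
\]
In particular, $\E\Gap(\pi,\hpi_n)_+\le c\,\kappa_\pi^2C_\pi^2V\sqrt{D/n}$ for every covered $\pi\in\Pi$.
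\end{thm}

The first bound needs no coverage; its last term charges for the part of $d_\pi$ that the data miss. The lower bound of \citet{foster2022offline} implies that $\kappa_\pi$ cannot be bounded in terms of $C_\pi$, $V$ and $D$. However, it can be removed from the leading term.

\begin{thm}[Asymptotic Regret without $\kappa_\pi$]\label{thm:free}
Under Assumptions \ref{as:real} and \ref{as:dim}, let $\cQ$ be Noetherian and let $\hpi_n$ be the output of Algorithm \ref{alg}. For every covered $\pi\in\Pi$,
\[
\liminf_{n\to\infty}\ \Pr\left\{\Gap(\pi,\hpi_n)\le c\,C_\pi V\sqrt{\frac{D+\log\{\log_2(4C_\pi)/\delta\}}{n}}\right\}\ge1-\delta .
\]
\end{thm}

Up to the iterated logarithm, this is the density-ratio form of the bound that \citet{xie2021bellman} prove under Bellman closedness. It is also the form obtained by \citet{zhu2023importance} with a realizable weight class. Those bounds hold for every $n$, while ours holds after an instance-dependent burn-in and assumes neither condition.

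\subsection{Necessity of the Noetherian Property}

\begin{thm}[Arbitrarily Slow Regret]\label{thm:slow}
Let $\gamma\in(0,1)$, and let $\cF$ be bounded and not Noetherian. There is a design with three actions, in which $\cQ$ is a read-out of $\cF$ and $\Pi$ has finite dimension, and there is a behavior policy $\pi_b$, with the following property. For every learner and every positive sequence $\rho_n\to0$, some realizable instance with $\mu=d_{\pi_b}$ and some $\pi\in\Pi$ satisfy
\[
\|d_\pi/\mu\|_\infty\le3\qquad\text{and}\qquad\limsup_{n\to\infty}\ \E\Gap(\pi,\hpi_n)/\rho_n=\infty .
\]
The learner may be randomized, may know $\pi_b$ and $\mu$, and may return policies outside $\Pi$.
\end{thm}

The proof turns the best-effort requirement against the learner. As long as the data are consistent with $f_j$, the learner must eventually avoid an action that is harmful under $f_j$. Once it does, we alter the transitions on a scale too fine for the current sample, so that the action becomes covered and optimal. An infinite eluder sequence lets us repeat this forever, and the alterations converge to one fixed instance.

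\subsection{A Case Study with Neural Networks}

\begin{prop}[Analytic Classes]\label{prop:analytic}
Let $\Theta\subset\mathbb R^p$ and $\cX\subset\mathbb R^d$ be compact, and let $(\theta,x)\mapsto f_\theta(x)$ be real analytic on a neighborhood of $\Theta\times\cX$. Then $\{f_\theta:\theta\in\Theta\}$ is Noetherian and has finite dimension.
\end{prop}

Theorems \ref{thm:regret} and \ref{thm:free} therefore apply to every fixed architecture built from affine maps, products, softmax, and the tanh, sigmoid, softplus, SiLU or GELU activations, with bounded weights and inputs. They also apply to $n$ independent trajectories of a behavior policy $\pi_b$. Taking one transition from each trajectory at an independent geometric time gives a sample from $\mu=d_{\pi_b}$.

In contrast, call $\cQ$ a \textit{single ReLU unit} if, for a known encoding $\psi:\mathcal S\times\mathcal A\to[-1,1]^2$,
\[
\cQ=\Big\{z\mapsto\frac1{2(1-\gamma)}-\big(t\,\psi_1(z)-\psi_2(z)\big)_+ : t\in[-1,1]\Big\}.
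\]

\begin{thm}[One ReLU Unit]\label{thm:relu}
Let $\gamma\in(0,1)$.
\begin{enumerate}
\item[(i)] The conclusion of Theorem \ref{thm:slow} holds for a design whose value class is a single ReLU unit.
\item[(ii)] For every $\alpha>0$ there are a design with a single ReLU unit and a policy class of finite dimension, a behavior policy $\pi_b$, and a constant $C$, with the following property. For every learner that observes $n$ independent complete trajectories of $\pi_b$, some realizable instance has an optimal policy $\pi^*\in\Pi$ with
\[
\|d_{\pi^*}/d_{\pi_b}\|_\infty\le C\qquad\text{and}\qquad\limsup_{n\to\infty}\ n^\alpha\,\E\Gap(\pi^*,\hpi_n)=\infty .
\]
\end{enumerate}
\end{thm}

Both statements pass to every larger value class. The obstruction is the flat part of the activation, so smoothing the kink does not remove it. Suppose $\sigma$ vanishes on $(-\infty,0]$ and is positive on $(0,\infty)$, as does the $C^\infty$ function $e^{-1/u}1_{u>0}$. Then $f_j(x)=\sigma(2^{-j}-x)$, $f_\infty(x)=\sigma(-x)$ and the point masses $\nu_j$ at $2^{-j-1}$ satisfy \eqref{eq:eluder}.

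\section{Conclusion}\label{sec:con}

We have characterized the finite-dimensional value classes for which realizability gives a best-effort rate in every fixed environment, under every linear feature mapping. They are the Noetherian classes, and the leader-follower game attains $n^{-1/2}$ on all of them.

Three questions remain. Our results concern global solutions of the game, and we do not show that gradient dynamics find them. The burn-in cannot be bounded over all environments, so it would be useful to bound it for natural families. Finally, with trajectory data we have separated analytic networks from ReLU networks, but we have not characterized all classes.

\appendix

\section{Proofs of the Upper Bounds}

Throughout, $|g_{\pi,q}|\le3V$ and $|\Delta_i|\le3V$.

\subsection{Three Lemmas}

\begin{lemma}\label{lem:weak}
If $(u_k)$ is bounded in $L_2(\mu)$ and $\|u_k\|_K\to0$, then $u_k\to0$ weakly.
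\end{lemma}

\begin{proof}
The operator $Sg=\E_\mu[g(z)K(z,\cdot)]$ from $L_2(\mu)$ to the kernel Hilbert space satisfies $\|Sg\|=\|g\|_K\le\|g\|_\mu$. It is injective by our choice of $K$. Any weak subsequential limit $u$ has $Su=0$, so $u=0$. Bounded sets are weakly sequentially precompact, and the claim follows.
\end{proof}

The next lemma is the Hilbert space case of the selection principle of \citet{bessaga1958bases}.

\begin{lemma}\label{lem:select}
If unit vectors $u_k$ in a Hilbert space converge weakly to $0$, then there are a subsequence $(u_{k_j})$ and vectors $v_i$ with $\langle v_i,u_{k_j}\rangle=1\{i=j\}$.
\end{lemma}

\begin{proof}
Choose the subsequence so that $|\langle u_{k_i},u_{k_j}\rangle|\le4^{-j}$ for $i<j$. Its Gram matrix differs from the identity by an operator of norm at most $2\sum_j(j-1)4^{-j}=2/9$. Hence $Ue_j=u_{k_j}$ defines a bounded operator on $\ell_2$, and $U^*U$ is invertible. Take $v_i=U(U^*U)^{-1}e_i$.
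\end{proof}

\begin{lemma}\label{lem:conc}
Let Assumption \ref{as:dim} hold. Let $K'$ be one of the kernels $K_j$, with $\E_\mu K'(z,z)\le\sigma^2$ and $\sup_zK'(z,z)\le b^2$. There is an absolute constant $c_0$ such that for every $t>0$, with probability at least $1-e^{-t}$,
\[
\sup_{\pi,q}\big|\widehat N_{K'}(\pi,q)-\|g_{\pi,q}\|_{K'}\big|\le c_0V\Big(\sigma\sqrt{\frac{D+t}n}+\frac{bt}n\Big).
\]
\end{lemma}

\begin{proof}
Let $k_i=K'(z_i,\cdot)$. Since $\E[\Delta_i\mid z_i]=g_{\pi,q}(z_i)$, the left side is at most
\[
W=\sup_{\pi,q}\Big\|\frac1n\sum_i(k_i\Delta_i-\E k_i\Delta_i)\Big\|.
\]
Let $\rho$ be any probability measure on transitions. Cover $\Pi$ at scale $\epsilon$ under the law of $s'$. For each $\pi'$ in this cover, cover $\cQ$ at scale $\epsilon V$ under the average of the laws of $z$ and of $(s',a')$, where $a'\sim\pi'(\cdot|s')$. This gives a $3\epsilon V$-cover of the functions $\Delta$ in $L_2(\rho)$, of size at most $(e/\epsilon)^{2D}$.

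Symmetrize with random signs $\varsigma_i$ and condition on the data. Hoeffding's inequality in Hilbert space \citep{pinelis1994optimum} states that $\Pr\{\|\sum_i\varsigma_ix_i\|>u\}\le2\exp(-u^2/(2\sum_i\|x_i\|^2))$. Thus $\|\sum_i\varsigma_ik_i\Delta_i\|$ has sub-Gaussian increments for the metric $(\sum_i\|k_i\|^2)^{1/2}\|\Delta-\Delta'\|_{L_2(\rho)}$, where $\rho$ weights the $i$th transition in proportion to $\|k_i\|^2$. Dudley's entropy bound and Jensen's inequality give $\E W\le cV\sigma\sqrt{D/n}$.

Finally, $W$ is the supremum of the empirical process indexed by the functions $h(z)\Delta$, with $h$ in the unit ball of the kernel space. These are bounded by $3Vb$ and have variance at most $9V^2\sigma^2$. Talagrand's inequality \citep{bousquet2002bennett} gives $W\le2\E W+cV(\sigma\sqrt{t/n}+bt/n)$ with probability at least $1-e^{-t}$.
\end{proof}

\subsection{Proof of Theorem \ref{thm:norm}}

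The first inequality follows from $K(z,z)\le1$. Suppose the second fails for every constant. Then there are $q_k\in\cQ$ with $\|g_{\pi,q_k}\|_\mu>0$ such that the unit vectors $u_k=g_{\pi,q_k}/\|g_{\pi,q_k}\|_\mu$ satisfy $\|u_k\|_K\to0$. By Lemmas \ref{lem:weak} and \ref{lem:select}, after passing to a subsequence, there are $v_i\in L_2(\mu)$ with $\langle v_i,u_j\rangle_\mu=1\{i=j\}$. Define
\[
\nu_i(f)=\langle v_i,(\gamma P^\pi-I)f\rangle_\mu .
\]
This is integration against a signed measure of norm at most $2\|v_i\|_\mu$. By \eqref{eq:basic},
\[
\nu_i(q_j-q^\pi)=\langle v_i,g_{\pi,q_j}\rangle_\mu=\|g_{\pi,q_j}\|_\mu\,1\{i=j\}.
\]
So $\cQ$ has a linear eluder sequence with $f_\infty=q^\pi$, a contradiction. \qed

\subsection{Proof of Theorem \ref{thm:regret}}

Let $Z=\sup_{\pi,q}|\widehat N_K(\pi,q)-\|g_{\pi,q}\|_K|$. Integrating the tail bound of Lemma \ref{lem:conc} gives $\E Z^2\le cV^2D/n$. For $B\ge0$, put
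\[
R_\pi(B)=\sup_{q\in\cQ}\big\{\E_{d_\pi}g_{\pi,q}-B\|g_{\pi,q}\|_K\big\}\ge0 .
\]
We claim that for every $\pi\in\Pi$ and $B\ge0$,
\begin{equation}\label{eq:oracle}
\Gap(\pi,\hpi_n)\le3\lambda Z^2+\frac{2B^2+3}\lambda+2R_\pi(B).
\end{equation}
Let $A=\lambda Z^2+1/\lambda$. The follower can play $q^\pi$, and $\widehat N_K(\pi,q^\pi)\le Z$. Hence, for every $\pi\in\Pi$,
\begin{equation}\label{eq:follower}
\bar J(\pi,q_\pi)+\lambda\widehat N_K(\pi,q_\pi)^2\le\bar J(\pi)+A .
\end{equation}
Fix $\pi$, and write $u=\bar J(\pi)-\bar J(\pi,q_\pi)$ and $x=\widehat N_K(\pi,q_\pi)$. Inequality \eqref{eq:follower} at $\hpi_n$ and the leader's optimality give $\Gap(\pi,\hpi_n)\le u+A+1/\lambda$. Inequality \eqref{eq:follower} at $\pi$ gives $\lambda x^2\le u+A$. By \eqref{eq:basic},
\[
u\le B(x+Z)+R_\pi(B)\le\frac{B^2}\lambda+\frac{\lambda x^2+\lambda Z^2}2+R_\pi(B).
\]
Therefore $u\le2B^2/\lambda+A+\lambda Z^2+2R_\pi(B)$, which proves \eqref{eq:oracle}. With the stated $\lambda$,
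\begin{equation}\label{eq:expected}
\E\Gap(\pi,\hpi_n)_+\le c(1+B^2)V\sqrt{D/n}+2R_\pi(B).
\end{equation}

Suppose $\pi$ is covered, and let $\epsilon>0$. By Lemma \ref{lem:weak}, there is $\epsilon'>0$ such that $\|g_{\pi,q}\|_K\le\epsilon'$ implies $\langle d_\pi/\mu,g_{\pi,q}\rangle_\mu\le\epsilon$. Thus $R_\pi(3V/\epsilon')\le\epsilon$, and \eqref{eq:expected} gives convergence to zero.

If $\cQ$ is Noetherian, Theorem \ref{thm:norm} gives
\[
\E_{d_\pi}g_{\pi,q}\le\kappa_\pi\|w\|_\mu\|g_{\pi,q}\|_K+3V\|d_\pi-w\mu\|_1 .
\]
Take $B=\kappa_\pi\|w\|_\mu$ in \eqref{eq:expected}. \qed

\subsection{Proof of Theorem \ref{thm:free}}

\textit{Step 1: population values.} For $\epsilon\ge0$, let
\[
\Psi_j(\epsilon)=\sup_{\pi'\in\Pi}\ \inf\{\bar J(\pi',q):q\in\cQ,\ \|g_{\pi',q}\|_{K_j}\le\epsilon\}.
\]
By realizability this is finite, and it is nonincreasing in $\epsilon$. Since $\|g\|_{K_j}^2=\|g\|_K^2+\langle w_j,g\rangle_\mu^2$, we have $\Psi_j\ge\Psi_0$. By Lemma \ref{lem:weak}, for each $j$ and $\epsilon>0$ there is $\epsilon'>0$ such that every residual with $\|g\|_K\le\epsilon'$ has $\|g\|_{K_j}\le\epsilon$. Then $\Psi_j(\epsilon)\le\Psi_0(\epsilon')$. Hence $\Psi^*=\lim_{\epsilon\downarrow0}\Psi_j(\epsilon)$ does not depend on $j$.

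Fix a covered $\pi$, put $w=d_\pi/\mu$, and choose $l$ with $L:=2^l\in[2C_\pi,4C_\pi)$. By density, there is $j^*\ge1$ with $\|w_{j^*}\|_\mu\le1$ and $\|w_{j^*}-w/C_\pi\|_\mu\le1/\kappa_\pi$. For $g=g_{\pi,q}$, Theorem \ref{thm:norm} gives
\[
\bar J(\pi)-\bar J(\pi,q)=\langle w,g\rangle_\mu\le C_\pi\big(|\langle w_{j^*},g\rangle_\mu|+\|g\|_K\big)\le L\|g\|_{K_{j^*}} .
\]
Consequently
\begin{equation}\label{eq:jstar}
\Psi_{j^*}(\epsilon)\ge\bar J(\pi)-L\epsilon\quad\text{for all }\epsilon>0,\qquad\text{and}\qquad\Psi^*\ge\bar J(\pi).
\end{equation}

\textit{Step 2: good events.} Let $E_1$ be the event that, on the first sample, every $j\le n$ with $\|w_j\|_\infty\le n^{1/8}$ satisfies
\[
\sup_{\pi',q}\big|\widehat N_{K_j}(\pi',q)-\|g_{\pi',q}\|_{K_j}\big|\le\eta,\qquad\Big|\frac1n\sum_iw_j(z_i)^2-\|w_j\|_\mu^2\Big|\le1 .
\]
Lemma \ref{lem:conc} with $t=2\log n$, Hoeffding's inequality and a union bound show that $\Pr(E_1)\to1$. On $E_1$, all such $j$ satisfy
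\begin{equation}\label{eq:sandwich}
\Psi_j(\epsilon+\eta)\le\widehat\Psi_j(\epsilon)\le\Psi_j(\epsilon-\eta)\quad\text{for }\epsilon\ge\eta .
\end{equation}
Also, on $E_1$ every selected kernel satisfies Lemma \ref{lem:conc} with $\sigma=2$ and $b=2n^{1/8}$. For large $n$ we have $t_{l'}\le n^{3/4}$ for all $l'\le n$. Condition on a first sample in $E_1$. With probability at least $1-\sum_{l'}e^{-t_{l'}}\ge1-\delta$, the second-sample deviation for $K_{j_{l'}}$ is at most $\epsilon_{l'}$ for every $l'$. On this event the true value function is feasible in each infimum of line 4, and every feasible function has population loss at most $2\epsilon_{l'}$. Therefore
\begin{equation}\label{eq:cert}
\bar J(\hpi_n)\ge\Psi_{j_l}(2\epsilon_l)-1/n .
\end{equation}

\textit{Step 3: the selected kernel.} We show that on $E_1$, for all large $n$,
\begin{equation}\label{eq:goal}
\Psi_{j_l}(2\epsilon_l)\ge\bar J(\pi)-2L\epsilon_l .
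\end{equation}
If $\Psi^*>\bar J(\pi)$, this follows from $\Psi_{j_l}(2\epsilon_l)\ge\Psi_0(2\epsilon_l)\to\Psi^*$.

Otherwise $\Psi^*=\bar J(\pi)$. Call $j$ \textit{sound} if $\Psi_j(\epsilon)\ge\Psi^*-L\epsilon$ for all $\epsilon>0$. By \eqref{eq:jstar}, $j^*$ is sound. For large $n$ it meets the size conditions of line 2. It also passes \eqref{eq:test}, because by \eqref{eq:sandwich}
\[
\widehat\Psi_{j^*}(2\eta)\le\Psi^*\le\Psi_{j^*}(\epsilon+\eta)+L(\epsilon+\eta)\le\widehat\Psi_{j^*}(\epsilon)+L(\epsilon+\eta).
\]
If $j<j^*$ is not sound, choose $\epsilon^\circ>0$ with $\Psi_j(\epsilon^\circ)+L\epsilon^\circ<\Psi^*$. Passing \eqref{eq:test} at $\epsilon=\epsilon^\circ+\eta$ would imply $\Psi_j(3\eta)\le\Psi_j(\epsilon^\circ)+L\epsilon^\circ+2L\eta$, which is false for large $n$. There are finitely many such $j$. So $j_l$ is sound for large $n$, and \eqref{eq:goal} holds.

Combining \eqref{eq:cert} and \eqref{eq:goal} gives $\Gap(\pi,\hpi_n)\le8C_\pi\epsilon_l+1/n$, with $l\le\log_2(4C_\pi)$. \qed

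\subsection{Proof of Proposition \ref{prop:analytic}}

By compactness, $f_\theta(x)$ extends to a bounded holomorphic function on a complex neighborhood of $\Theta\times\cX$. This neighborhood contains $U\times\cX$ for some open $U\subset\mathbb C^p$ containing $\Theta$. Cauchy's estimates and boundedness make $\theta\mapsto f_\theta$ Lipschitz on $\Theta$ in the supremum norm, which gives finite dimension.

Suppose \eqref{eq:eluder} holds with $f_j=f_{\theta_j}$. Each map $\theta\mapsto\nu_i(f_\theta-f_\infty)$ is holomorphic on $U$. Let $Y_j$ be the common zero set of the first $j$ maps. A decreasing sequence of complex analytic subsets of $U$ is eventually constant on each compact subset of $U$ \citep[Section 5.7]{chirka1989complex}. But $\theta_j\in\Theta\cap(Y_{j-1}\setminus Y_j)$ for every $j\ge2$, a contradiction. \qed

\section{Proofs of the Lower Bounds}

In both constructions the reward is $1/2$ minus a cost. Unspecified costs are zero, and $\bot$ is an absorbing state.

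\subsection{Proof of Theorem \ref{thm:slow}}

Take a sequence satisfying \eqref{eq:eluder} and put $\beta_j(f)=\nu_j(f-f_\infty)$. After multiplying each $\nu_j$ by a nonzero constant, we have $\|\nu_j\|_1\le1$ and
\begin{equation}\label{eq:beta}
|\beta_j|\le\tfrac12,\qquad\beta_j(f_\infty)=0,\qquad\beta_i(f_j)=0\ \ (i<j),\qquad b_j:=\beta_j(f_j)>0 .
\end{equation}
Choose a probability vector $(p_j)$ with $p_{k+1}=p_kb_k/12$. Then $\sum_{j>k}p_j\le p_kb_k/6$.

\textit{Step 1: the instances.} The actions are $0,1,2$. Block $j\ge1$ has a start state $u_j$, middle states $(j,y)$ for $y\in[0,1)$, and an end state $x_j$. Let $d_0(u_j)=p_j$. Action $0$ at $u_j$ leads to $\bot$, as does every action at $x_j$. Let $I_m$ be the set of $y$ whose $m$th binary digit is $1$. A block is of one of two kinds.
\begin{itemize}
\item \textit{Open.} Actions $1$ and $2$ at $u_j$ lead to $(j,y)$ with $y$ uniform. A middle state leads to $x_j$ or $\bot$, each with probability $1/2$.
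\item \textit{Resolved at digit $m$.} At $u_j$, action $1$ draws $y$ uniformly from the complement of $I_m$, and action $2$ draws it uniformly from $I_m$. The state $(j,y)$ leads to $x_j$ if $y\in I_m$, and to $\bot$ otherwise.
\end{itemize}
An instance with \textit{truth} $f\in\cF$ has cost $\gamma^2b_j/4$ at $(u_j,0)$, cost $\beta_j(f)$ at $(x_j,1)$, and cost $1/2$ at $(x_j,0)$ and $(x_j,2)$. Given digits $m_1,m_2,\ldots$ and $k\in\mathbb N\cup\{\infty\}$, let $M_k$ have truth $f_k$, with block $j$ resolved at $m_j$ for $j<k$ and open for $j\ge k$.

\textit{Step 2: realizability.} Let $q_f=\frac1{2(1-\gamma)}-h_f$, where
\[
h_f(u_j,1)=h_f(u_j,2)=\tfrac12\gamma^2\beta_j(f),\qquad h_f((j,y),a)=\tfrac12\gamma\beta_j(f),
\]
and $h_f$ equals the cost under truth $f$ at all other pairs. Then $\cQ=\{q_f:f\in\cF\}$ is a read-out of $\cF$.

Let $\pi_k$ play $1$ at $u_j$ for $j<k$, play $1$ at every $x_j$, and play $0$ elsewhere. Put $\Pi=\{\pi_k:k\le\infty\}$. This is a class of thresholds, so it has finite dimension. In $M_k$, every policy that plays $1$ at all end states has action-value function $q_{f_k}$. In open blocks this is a direct computation. In resolved blocks it holds because $\beta_j(f_k)=0$. Action $1$ is optimal at the end states, so every policy has action-value function at most $q_{f_k}$.

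\textit{Step 3: coverage.} Let $\pi_b$ be uniform at the start states and play $0$ elsewhere. In both kinds of block it makes $y$ uniform, so $\mu=d_{\pi_b}$ is the same in all instances. It never plays $(x_j,1)$, so the law of the data does not depend on the truth.

In $M_k$, the policy $\pi_k$ never reaches an end state. Its density ratio is at most $3$ at the start and middle states. At $\bot$ it has mass at most $\gamma$, while $\mu$ has mass at least $\gamma/3$. Thus $\|d_{\pi_k}/\mu\|_\infty\le3$, including for $k=\infty$.

\textit{Step 4: regret.} Put $G_k=(1-\gamma)\gamma^2p_kb_k/4$. In $M_k$, every policy $\hpi$ satisfies
\[
\Gap(\pi_k,\hpi)\ge(1-\gamma)\sum_jp_j\big\{h_{f_k}(u_j,\hpi)-h_{f_k}(u_j,\pi_k)\big\}.
\]
The expression in braces equals $\frac14\gamma^2b_j\hpi(0|u_j)$ for $j<k$. It equals $\frac14\gamma^2b_k(1-\hpi(0|u_k))$ for $j=k$, and it is at least $-3\gamma^2/8$ for $j>k$. Hence, for every finite $k$,
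\begin{align}
\Gap(\pi_k,\hpi)&\ge G_k\big(\tfrac34-\hpi(0|u_k)\big)&&\text{in }M_k,\label{eq:gapk}\\
\Gap(\pi_\infty,\hpi)&\ge G_k\,\hpi(0|u_k)&&\text{in }M_\infty.\label{eq:gapinf}
\end{align}

\textit{Step 5: a late digit is invisible.} Let $\mathbb P_k$ be the law of one transition in $M_k$, and let $\E_k$ denote expectation over samples from it. Fix $m_1,\ldots,m_{k-1}$, a sample size $n$, and a bounded statistic $T$. We claim that
\begin{equation}\label{eq:invisible}
\E_{k+1}T\to\E_kT\qquad\text{as }m_k\to\infty .
\end{equation}
For $m_k=m$ we have $d\mathbb P_{k+1}/d\mathbb P_k=1+\chi_m$. Here $\chi_m=\pm(2\cdot1_{I_m}(y)-1)$ on transitions into or out of $(k,y)$, and $\chi_m=0$ on all others. The sign is determined by the action at $u_k$ or by the successor of $(k,y)$, and does not depend on $m$. Under $\mathbb P_k$ the variable $y$ is uniform, so the $\chi_m$ are orthogonal, with norm at most $1$.

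Expand the likelihood ratio $\prod_{i\le n}(1+\chi_m(o_i))$, where $o_i$ is the $i$th transition. For each nonempty $H\subset\{1,\ldots,n\}$, the products $\prod_{i\in H}\chi_m(o_i)$, $m\ge1$, are orthogonal with norm at most $1$. By Bessel's inequality, their inner products with $T$ tend to $0$. Summing over the finitely many $H$ proves \eqref{eq:invisible}.

\textit{Step 6: diagonalization.} If $\limsup_n\E_k\Gap(\pi_k,\hpi_n)>0$ for some finite $k$ and some digits, that instance proves the theorem. Assume otherwise. Given $m_1,\ldots,m_{k-1}$, inequality \eqref{eq:gapk} lets us choose $n_k>n_{k-1}$ such that $\rho_{n_k}\le G_k/k$ and $\E_kT_k\ge1/2$. Here $T_k$ is $\hpi_{n_k}(0|u_k)$, averaged over the learner's randomness. By \eqref{eq:invisible}, we can then choose $m_k$ such that
\[
|\E_{k+1}T_i-\E_kT_i|\le2^{-k-2}\qquad\text{for all }i\le k .
\]
This defines $M_\infty$. The laws $\mathbb P_k$ and $\mathbb P_\infty$ differ only in blocks $j\ge k$, so $\mathbb P_k\to\mathbb P_\infty$ in total variation. It follows that $\E_\infty T_i\ge\frac12-\sum_{k\ge i}2^{-k-2}\ge\frac14$ for every $i$. By \eqref{eq:gapinf},
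\[
\E_\infty\Gap(\pi_\infty,\hpi_{n_i})\ge G_i/4\ge i\rho_{n_i}/4 ,
\]
which proves the theorem. \qed

\subsection{Proof of Theorem \ref{thm:relu}}

\textit{Part (i).} The preceding construction uses the class only through \eqref{eq:beta}. Index it by $t\in[-1,1]$ and set $\beta_j(t)=\frac12(t-2^{-j-1})_+$. Let $f_j$ correspond to $t=2^{-j}$ and $f_\infty$ to $t=0$. Then \eqref{eq:beta} holds. At each pair $z$, the value $h_t(z)$ is either a constant in $[0,1]$ or $\beta_j(t)$ times a constant in $[0,1]$. Both have the form $(t\psi_1-\psi_2)_+$ with $\psi\in[-1,1]^2$.

\textit{Part (ii): the instances.} Choose $\xi\in(0,1/8]$ with $\xi^\alpha<\gamma/16$. Put $n_j=\lfloor\xi^{-j}/8\rfloor$ and $N_j=8\cdot4^j(j+1)n_j^2$. The actions are $\pm1$.

For each $j\ge1$ and each word $\omega\in\{\pm1\}^{j-1}$ there is a start state $u_\omega$ of \textit{level} $j$. It has mass $d_0(u_\omega)=2\cdot4^{-j}$ and threshold $y_\omega=\sum_{i<j}\omega_i4^{-i}$. Action $a$ at $u_\omega$ enters a chain $(\omega,a)$ with layers $0,\ldots,j$, each containing $N_j$ states. The last layer leads to an end state $x_{\omega,a}$ or to $\bot$, and end states lead to $\bot$.

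The unknown weight is $t=\sum_{i\ge1}e_i4^{-i}$, with $e_i\in\{\pm1\}$. At $x_{\omega,a}$, action $-1$ costs $1/2$ and action $+1$ costs
\[
\beta_{\omega,a}=\tfrac12\big(a(t-y_\omega)\big)_+\le\tfrac13 .
\]
If $\beta_{\omega,a}>0$, the chain is \textit{open}: each layer is entered uniformly, and a fair coin decides between $x_{\omega,a}$ and $\bot$. Otherwise it is \textit{resolved}. In a resolved chain, half of the states of each layer have label $0$ and half have label $1$, and a state is always drawn uniformly given its label. Layer $0$ is entered with label $0$. On layers before the last, action $+1$ keeps the label and action $-1$ replaces it by a fair bit. From the last layer, label $1$ leads to $x_{\omega,a}$ and label $0$ leads to $\bot$.

For $\tau\in[-1,1]$, let $\pi_\tau$ play $-1$ at $u_\omega$ if $\tau>y_\omega$, and $+1$ otherwise. It plays $+1$ on layers and end states, and $-1$ at $\bot$. These threshold policies form $\Pi$. The behavior policy is uniform at start states, plays $+1$ with probability $\xi$ on layers, and plays $-1$ at end states and at $\bot$.

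\textit{Realizability and coverage.} Every policy in $\Pi$ has action-value function $\frac1{2(1-\gamma)}-h_t$, which is also the optimal one. Here $h_t=\frac12\gamma^{j-i+1}\beta_{\omega,a}$ on layer $i$, $h_t(u_\omega,a)=\frac12\gamma^{j+2}\beta_{\omega,a}$, and $h_t$ equals the cost elsewhere. This is a single ReLU unit whose encoding does not involve the labels. The policy $\pi_t$ enters only resolved chains, keeps label $0$ and pays nothing, so it is optimal. Its density ratio is $2$ at the start states, at most $4/\xi$ on layers, and at most $2$ at $\bot$. Take $C=4/\xi$.

For $\omega=e_{<j}$ we have $e_j(t-y_\omega)\ge\frac23\,4^{-j}$. Hence every policy $\hpi$ satisfies
\begin{equation}\label{eq:gaptraj}
\Gap(\pi_t,\hpi)\ge\tfrac13(1-\gamma)\gamma^2(\gamma/16)^j\,\hpi(e_j\mid u_{e_{<j}}).
\end{equation}

\textit{Indistinguishability.} Draw the signs $e_i$ and a balanced labeling of each layer uniformly and independently. Fix $j$, and condition on $e$ and on the labelings of levels below $j$. Define a reference law for $n_j$ trajectories by making every chain of level at least $j$ open. At level $i$, the sign of $t-y_\omega$ is determined by $e_1,\ldots,e_i$, and the costs $\beta_{\omega,a}$ are never observed. So the reference law depends on $e$ only through $e_{<j}$. We claim that the actual law is within total variation distance $1/4$ of it.

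Generate the start states, actions and labels along the trajectories first, and the layer states afterwards. This is possible because $\pi_b$ treats all states of a layer alike. In one layer of level $i\ge j$, the at most $n_j$ visited states are distinct with probability at least $1-n_j^2/N_i$. Given that they are distinct, they are uniform over distinct tuples, by symmetry of the random labeling. Independent uniform states have the same two properties. Level $i$ has $2^i(i+1)$ layers. Replacing the visited states in all these layers by independent uniform ones therefore changes the law by at most
\[
\sum_{i\ge j}2^i(i+1)\,n_j^2/N_i\le\tfrac18 .
\]
After this replacement, a resolved chain behaves like an open one unless the trajectory plays $+1$ on every layer before the last. The probability that some trajectory of level at least $j$ does so is at most $n_j\xi^j\le1/8$. This proves the claim.

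Under the reference law, the output is independent of $e_j$ given $e_{<j}$. Hence $\E\,\hpi_{n_j}(e_j\mid u_{e_{<j}})\ge\frac12-\frac14$ for every $j$, where the expectation includes the random instance. By the reverse Fatou lemma, some fixed instance has $\limsup_j\E\,\hpi_{n_j}(e_j\mid u_{e_{<j}})\ge1/4$. Since $n_j^\alpha(\gamma/16)^j\to\infty$, inequality \eqref{eq:gaptraj} completes the proof. \qed

\end{document}
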